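# Separating State and History Representations: Tower-Type Bounds for Approximate Self-Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-predictive representation predicts the reward and the distribution of its own next value. Existing guarantees assume that both predictions are accurate. We determine how large the representation must be for this assumption to hold, in the worst case over infinite-horizon environments with a fixed number of actions and rewards in $[0,1]$.

For time-averaged error $\delta$ in reward and in total variation, the number of latent states of a history encoder is a tower of twos of height $(1+o(1))/\delta$. This many suffice in every partially observable Markov decision process (POMDP), and this many are necessary in some Markov decision processes (MDPs). Encoders that see only the current state of an MDP have a sharp threshold at total variation error $1/2$. Above it, a bounded number of latent states suffices for a probabilistic encoder. Below it, with a small enough reward tolerance, some $n$-state MDPs require $n/\mathrm{polylog}\,n$ latent states. Thus memory can be necessary for compression even under full observability. We also determine the worst-case growth for deterministic environments, and for bounded continuous latent spaces with Lipschitz latent models.

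## 1 Introduction

Reinforcement learning (RL) agents compress their observations into latent states. Ni et al. (2024) showed that many methods for learning this compression share one target, in MDPs and POMDPs alike. The latent state should determine the expected reward and the distribution of the next latent state. This **self-predictive** condition underlies bisimulation (Givan et al., 2003; Li et al., 2006), information states (Subramanian et al., 2022), and latent world models (Gelada et al., 2019; Hafner et al., 2021).

The exact condition may allow no compression, so one settles for an approximation. Ni et al. measure its quality by an ideal objective (their Eq. 1), and their approximate guarantee (their Thm. 5) takes the prediction errors as given. Earlier value bounds do the same (Dean et al., 1997; Abel et al., 2016; Subramanian et al., 2022). It is not clear that small errors are attainable. Adding latent states improves the input of the predictor, but it also refines the target. A larger representation can therefore be harder to predict.

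This paper asks **how many** latent states a given error requires, and **whether history helps** when the state is already observed. For exact self-prediction, history does not help. Two histories ending in the same state of an MDP are bisimilar, so the coarsest exact abstraction is a function of the state. We show that approximation changes the answer.

We make three contributions. First, we prove a regularity lemma for self-prediction, whose bound does not depend on the size of the environment, and a lower bound that matches its tower height including the leading constant (Sec. 3.1). Second, we show that state encoders admit such a lemma above error $1/2$ and none below it (Sec. 3.2). Third, we determine what changes under uniform error bounds, deterministic transitions, and continuous latent spaces (Sec. 4). All the tower-type lower bounds come from one explicit family of Markov chains. Proofs are in Appendices A and B, and Appendix C discusses earlier work and the sources of our techniques.

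## 2 Background

**MDPs and POMDPs.** An environment has $A$ actions, a finite observation set of any size, and an infinite horizon. After history $h$ and action $a$, it gives expected reward $r(h,a)\in[0,1]$ and an observation $o'\sim P(\cdot\mid h,a)$. The next history is $h'=(h,a,o')$. In an MDP, the observation is a state $s$, and $r$ and $P$ depend on $h$ only through $s$.

**State and history representations.** A **history encoder** assigns to each $h$ a distribution $\phi(\cdot\mid h)$ on a latent space $\mathcal Z$. A **state encoder** in an MDP depends only on the current state. The latent states $z_t\sim\phi(\cdot\mid h_t)$ are drawn independently given the trajectory. The next latent state has law
$$P_\phi(\cdot\mid h,a)=\mathbb E_{o'\sim P(\cdot\mid h,a)}\,\phi(\cdot\mid h').$$

**Approximate self-prediction.** A latent model consists of a reward $\hat r(z,a)$ and a transition $\hat P(\cdot\mid z,a)$. Its errors in reward prediction (RP) and next latent state prediction (ZP) are
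$$
e^r_t=|r(h_t,a_t)-\hat r(z_t,a_t)|,\qquad
e_t=\mathrm{TV}\big(P_\phi(\cdot\mid h_t,a_t),\hat P(\cdot\mid z_t,a_t)\big).
$$
Total variation (TV) is normalized to lie in $[0,1]$. The mean of $e_t$ over $z_t$ is the ideal objective of Ni et al. with TV as the divergence.

An encoder is **$(\rho,\delta)$-self-predictive** if one latent model satisfies, under every policy $\pi(a\mid h)$,
$$
\limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E\,e^r_t\le\rho,
\qquad
\limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E\,e_t\le\delta .
$$
Each of our lower bounds uses just one policy, either constant or uniform. By the inequalities of Pinsker and Jensen, an average forward or reverse KL error $\kappa$ gives an average TV error of at most $\sqrt{\kappa/2}$. Our lower bounds for average TV error therefore also constrain the KL objectives.

**Worst-case size.** Let $K_{\rm hist}(\rho,\delta)$ be the least $k$ such that every POMDP has a $(\rho,\delta)$-self-predictive history encoder with $|\mathcal Z|\le k$. Define $K_{\rm state}(\rho,\delta)$ in the same way for MDPs and state encoders. The value is $\infty$ if no such $k$ exists.

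Throughout, $A$ is fixed and logarithms are to base 2. We write $\mathrm{tow}(0)=1$, $\mathrm{tow}(T+1)=2^{\mathrm{tow}(T)}$, and $\log^*x=\min\{T:\mathrm{tow}(T)\ge x\}$.

## 3 A Worst-Case View on State and History Representations

### 3.1 A Regularity Lemma for Self-Prediction

Approximate $Q^*$-irrelevance is cheap. With discount $\gamma$, rounding the optimal values to accuracy $\delta$ uses at most $(1+\frac1{(1-\gamma)\delta})^A$ latent states. Self-prediction also admits a bound that is independent of the environment, but of a very different order.

**Theorem 1 (The tower height is asymptotic to $1/\delta$).** *For all $\rho,\delta\in(0,1]$,*
$$\log^*K_{\rm hist}(\rho,\delta)\le \frac1\delta+\log^*\frac1{\rho\delta}+O(1).$$
*The encoder can be taken deterministic. In an MDP, it needs only the current state and a cyclic counter. Moreover, as $\delta\to0$,*
$$\log^*K_{\rm hist}(\delta,\delta)=\frac{1+o(1)}{\delta}.$$
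*The lower bound holds against probabilistic history encoders, already in finite MDPs whose actions all have the same effect.*

Equivalently, the smallest common bound on both errors that $k$ latent states can guarantee is $(1+o(1))/\log^*k$.

For the upper bound, we form summaries of increasing depth. The depth-$0$ summary is the rounded reward. The depth-$(j+1)$ summary adds the rounded distribution of the next depth-$j$ summary, which costs one exponential in size. The encoder counts down through the depths and restarts at the top. It makes one large error per cycle.

The lower bound shows that no encoder can do substantially better. In our chain, the state is a tuple $(v_0,\dots,v_T)$, and $v_0$ is the reward. Each $v_{j+1}$ names a polynomial, and the next value of $v_j$ is a random point on its graph. Distinct graphs are nearly disjoint. Hence, if the next latent state reveals $v_j$, an accurate prediction of it reveals the current $v_{j+1}$. This requirement climbs the coordinates until the accumulated error is close to $1$.

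### 3.2 Can a State Encoder Do as Well?

In an MDP, the counter carries no information about the future beyond the current state. It is nevertheless essential.

**Theorem 2 (State encoders have a threshold at $1/2$).** *Let $\alpha\in(0,1/2)$.*

1. *There are $\rho>0$ and MDPs with arbitrarily large numbers $n$ of states in which every $(\rho,\frac12-\alpha)$-self-predictive state encoder, deterministic or probabilistic, has*
$$|\mathcal Z|\ge\frac{\alpha n}{4\log^9 n}.$$
2. *For every $\rho>0$, $K_{\rm state}(\rho,\frac12+\alpha)$ is finite, by a probabilistic encoder. As $\alpha\to0$,*
$$\log^*K_{\rm state}\big(\alpha^{20},\tfrac12+\alpha\big)=\frac{1+o(1)}{2\alpha}.$$

In the MDPs of part 1, a history encoder reaches any fixed error with a number of latent states independent of $n$. A state encoder must keep nearly the whole state to reach error $0.49$.

The constant $1/2$ has a simple source. Without a counter, an encoder can choose its depth at random. It can then predict the next summary whenever the next depth is smaller, which happens almost half of the time. Our chain mixes so quickly that no function of its state is a better counter.

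**Table 1: How large must a self-predictive representation be in the worst case?** Size is the number of latent states, except in the last two rows, where it is the dimension. Errors are time averages unless marked uniform.

| Encoder | Environments | RP error | ZP error | Size |
|---|---|---|---|---|
| History | POMDPs | $\delta$ | TV $\delta$ | tower of height $(1+o(1))/\delta$ |
| State | MDPs | $\alpha^{20}$ | TV $\frac12+\alpha$ | tower of height $(1+o(1))/(2\alpha)$ |
| State | MDPs | small constant | TV $\frac12-\alpha$ | unbounded |
| History | MDPs | small constant, uniform | uniform TV $\delta<1$ | unbounded |
| History | deterministic, $A\ge2$ | $\delta$ | TV $\delta$ | $2^{A^{(1+o(1))/\delta}}$ |
| Continuous, $L=1$ | POMDPs | $\delta$ | Wasserstein $\delta$ | tower of height $\Theta(1/\delta)$ |
| Continuous, $L>1$ | POMDPs | $\delta$ | Wasserstein $\delta$ | tower of height $(1+o(1))\log_L(1/\delta)$ |

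## 4 On Changing the Requirements

### 4.1 Is Averaging Necessary?

The approximate ZP condition of Ni et al. allows a separate bound $\delta_t$ at each time, uniform over histories. The encoder of Theorem 1 satisfies such a condition, with $\delta_t$ small except once per cycle. A bound that is also uniform in time can rule out nearly all compression.

**Proposition 1 (No uniform error below $1$ is attainable with bounded size).** *For each $\delta<1$, there are $\rho>0$ and MDPs with arbitrarily large numbers $n$ of states such that the following holds. Any history encoder and latent model with $e^r_t\le\rho$ and $e_t\le\delta$ almost surely at all times have $|\mathcal Z|\ge n/\log^9n$.*

### 4.2 Are Deterministic Tasks Cheaper?

Ni et al. single out deterministic tasks, where their practical objectives are unbiased. These tasks also need fewer latent states. Define $K_{\rm det}$ as $K_{\rm hist}$ restricted to deterministic transitions. The initial observation may still be random.

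**Proposition 2 (Deterministic tasks need two exponentials).** *For $A\ge2$, as $\delta\to0$,*
$$\log\log K_{\rm det}(\delta,\delta)=(1+o(1))\frac{\log A}{\delta}.$$

### 4.3 Do Continuous Latent States Help?

One real coordinate can label every state of a finite MDP, so a dimension bound requires some regularity. We use the Lipschitz assumptions behind the Wasserstein guarantees of Gelada et al. (2019) and Ni et al. (2024).

Let $\mathcal Z$ be a Borel subset of the unit ball of a $d$-dimensional normed space. Replace TV by the Wasserstein distance $W_1$ in the definition of $e_t$. Require $\hat r(\cdot,a)$ to be $1$-Lipschitz and
$$W_1\big(\hat P(\cdot\mid z,a),\hat P(\cdot\mid\tilde z,a)\big)\le L\|z-\tilde z\|.$$
Let $d_L(\delta)$ be the least dimension in which every POMDP has a $(\delta,\delta)$-self-predictive history encoder of this kind. The norm may depend on the POMDP.

**Theorem 3 (Lipschitz latent models need tower-type dimension).** *As $\delta\to0$, we have $\log^*d_1(\delta)=\Theta(1/\delta)$. For each fixed $L>1$,*
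$$\log^*d_L(\delta)=(1+o(1))\log_L(1/\delta).$$

For $L>1$, our upper bound uses a state encoder when the environment is an MDP. So expanding latent models remove the need for a counter, but the tower remains.

The ideal $\ell_2$ objective of Ni et al. asks for less. It targets **EZP**, the prediction of the mean of the next latent state. On our chains, the difference in cost is extreme.

**Proposition 3 (Predicting means is cheap on the hard instances).** *There is an absolute constant $c>0$ such that, for each $T\ge1$, some finite MDP has both of the following properties.*

1. *A state encoder of dimension $T+1$ satisfies RP, EZP and $Q^*$-irrelevance exactly, with a nonexpansive affine predictor.*
2. *Every $(c/T,c/T)$-self-predictive encoder in the setting of Theorem 3 with $L=1$ has dimension $d$ with $\log^*d\ge T-O(1)$.*

## 5 Discussion

**Recommendations.** Our results are worst-case statements, but they suggest three points for practice.

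1. **Do not attribute every ZP plateau to optimization.** For a discrete state encoder, the plateau can be the global optimum of the ideal objective among encoders that predict rewards well.
2. **Consider memory even in MDPs.** A cyclic counter can make a small average error attainable.
3. **Ask whether the whole distribution is needed.** Exact value and mean prediction can be far cheaper than approximate distribution matching.

**Limitations.** We study the existence of representations. We do not study how to learn them or the return of the resulting policy, and we report no experiments. The tower bounds are sharp in their height, which is coarser than sharpness in size. Our upper bounds do not cover KL objectives. The threshold $1/2$ concerns arbitrarily accurate reward prediction. We do not determine the threshold for a fixed reward tolerance, or the behavior at exactly $1/2$.

**Conclusion.** In time-averaged total variation, every POMDP has an approximately self-predictive history representation of bounded size, and the best possible bound is a tower of height asymptotic to $1/\delta$. No such bound holds for state representations below error $1/2$ once rewards must be accurate. The equivalence of state and history representations in MDPs is thus a property of exact self-prediction.

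# Appendix

## A Constructing Self-Predictive Encoders

### A.1 Summaries of Bounded Depth

**Lemma 1 (Summaries).** *Fix a POMDP, $\rho,\eta\in(0,1]$ and $T\ge0$. There are disjoint finite sets $Y_0,\dots,Y_T$ and maps $y_j$ from histories to $Y_j$ with these properties.*

1. *For each $a$, $y_j(h)$ determines a number in $[0,1]$ within $\rho$ of $r(h,a)$.*
2. *For each $a$ and $i<j$, $y_j(h)$ determines a distribution $Q_{i,a}$ on $Y_i$ within TV distance $\eta$ of the law of $y_i(h')$ given $(h,a)$.*
3. *The union $\mathcal Z=\bigcup_jY_j$ satisfies $\log^*|\mathcal Z|\le T+\log^*\frac1{\rho\eta}+O(1)$.*

*In an MDP, each $y_j$ depends only on the current state.*

*Proof.* Let $Y_0=(\rho\mathbb Z\cap[0,1])^A$, and let $y_0(h)$ round each reward down.

Given $Y_j$, let $\mathcal N_j$ be the set of distributions on $Y_j$ whose entries are multiples of $1/N$, where $N=\lceil|Y_j|/\eta\rceil$. Every distribution on $Y_j$ is within TV distance $\eta$ of $\mathcal N_j$, and
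$$|\mathcal N_j|=\binom{N+|Y_j|-1}{N}\le2^{2|Y_j|/\eta}.$$
Put $Y_{j+1}=Y_j\times\mathcal N_j^A$ and $y_{j+1}(h)=(y_j(h),(Q_{j,a})_a)$. Here $Q_{j,a}$ is the element of $\mathcal N_j$ nearest to the law of $y_j(h')$, with ties broken by a fixed rule. This gives properties 1 and 2 and the claim about MDPs.

Let $C=3A/\eta$ and $x_j=2C|Y_j|$. Then $|Y_{j+1}|\le2^{C|Y_j|}$ and $2C\le2^C$, so $x_{j+1}\le2^{x_j}$. The sizes $|Y_j|$ at least double, so $|\mathcal Z|\le2|Y_T|\le x_T$. Property 3 follows from $x_0\le(6A/\eta)(1+1/\rho)^A$. ∎

Below, $\hat r$ is always the number supplied by property 1.

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 1 (upper bound).** Let $j_t$ run cyclically through $T,T-1,\dots,0$, and put $z_t=y_{j_t}(h_t)$. From a latent state in $Y_j$ with $j\ge1$, predict $Q_{j-1,a}$. From $Y_0$, predict anything.

The ZP error is at most $\eta$ except once in every $T+1$ steps. Its long-run average along every trajectory is therefore at most $\eta+1/(T+1)$. This is at most $\delta$ for $T=\lceil1/\delta\rceil$ and $\eta=\delta^2/2$. Apply property 3. ∎

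**Proof of Theorem 2 (upper bound).** At state $s$, draw $J$ uniformly from $\{0,\dots,T\}$ and output $y_J(s)$. The latent model draws a uniform $J'$. It samples from $Q_{J',a}$ if $J'<J$, and arbitrarily otherwise. By convexity of TV, the expected error at any $(s,a)$ is at most
$$\eta+\Pr(J'\ge J)=\eta+\frac12+\frac1{2(T+1)}.$$
This is at most $\frac12+\alpha$ for $T=\lceil1/(2\alpha)\rceil$ and $\eta=\alpha^2$. Hence, for $\rho\le1$,
$$\log^*K_{\rm state}(\rho,\tfrac12+\alpha)\le\frac1{2\alpha}+\log^*\frac1{\rho\alpha}+O(1).\qquad∎$$

**Proof of Proposition 2 (upper bound).** With deterministic transitions, let $y_{j+1}(h)$ consist of $y_0(h)$ and the $A$ values of $y_j(h')$. Then $Y_{j+1}=Y_0\times Y_j^A$, so $\log|Y_T|\le2A^T\log|Y_0|$. Use the countdown encoder with $\rho=\delta$ and $T=\lceil1/\delta\rceil$. Its ZP error is zero except once per cycle, and
$$\log\log|\mathcal Z|\le T\log A+O(\log\log(1/\delta)).\qquad∎$$

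**Proof of Theorem 3 (upper bounds).** For $L=1$, represent the latent states of Theorem 1 as one-hot vectors under the norm $\frac12\|\cdot\|_1$. Distinct latent states are at distance $1$. So $W_1=\mathrm{TV}$, and both Lipschitz conditions hold.

For $L>1$, apply Lemma 1 with
$$T=\lceil\log_L(4/\delta)\rceil+1,\qquad \rho=\eta=\delta/(4T).$$
Make $\mathcal Z$ an MDP with reward $\hat r$, in which points of $Y_{j+1}$ move according to $Q_{j,a}$ and points of $Y_0$ stay put. On the disjoint union of this MDP and the MDP of histories, let $D$ solve
$$
D(x,\tilde x)=\max_a\max\Big\{|r(x,a)-r(\tilde x,a)|,\ \tfrac1L W_D\big(P(\cdot\mid x,a),P(\cdot\mid\tilde x,a)\big)\Big\}.
$$
Here $W_D$ is the Wasserstein distance with cost $D$. The right side is a contraction on the complete space of $[0,1]$-valued pseudometrics, so $D$ exists. By its definition, $\hat r$ is $1$-Lipschitz and $\hat P$ is $L$-Lipschitz.

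Let $b_j=\sup_hD(h,y_j(h))$. Coupling $h'$ with $y_j(h')$ gives $b_{j+1}\le\eta+b_j/L$, so $b_j\le L^{-j}+j\eta$. The encoder $h\mapsto y_T(h)$ thus has ZP error at most
$$b_T+b_{T-1}+\eta\le2L^{1-T}+2T\eta\le\delta.$$

Finally, $z\mapsto(D(z,\tilde z))_{\tilde z\in\mathcal Z}$ preserves distances and maps into the unit ball of $\ell_\infty^{|\mathcal Z|}$. Points with the same image have the same rewards and the same images of their transition laws. The latent model is therefore well defined on the image. Property 3 gives $\log^*|\mathcal Z|\le(1+o(1))\log_L(1/\delta)$. ∎

## B Lower Bounds

### B.1 The Hard Chain

Let $u\ge16$ be a power of $4$, and let $T\ge1$. Define
$$u_0=u,\qquad u_{j+1}=u_j^{u_j/2}.$$
Each $u_j$ is a power of $4$. Also $u_{j+1}\ge u_j^8$ and $u_j\ge\mathrm{tow}(j)$.

Let $\mathbb F_j$ be the field with $u_j^2$ elements, and let $V_j=\mathbb F_j\times\mathbb F_j$. There are $u_j^{2u_j}=|V_{j+1}|$ polynomials over $\mathbb F_j$ of degree less than $u_j$. Identify them with the elements of $V_{j+1}$ by any bijection. For $v\in V_{j+1}$, write
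$$G(v)=\{(x,v(x)):x\in\mathbb F_j\}\subset V_j.$$
Each graph has $u_j^2$ points, and two distinct graphs share fewer than $u_j$ points.

The chain $\mathcal M(u,T)$ is defined as follows.

- **States.** A state is $s=(v_0,\dots,v_T)\in V_0\times\dots\times V_T$. The initial state is uniform.
- **Transitions.** For $j<T$, the coordinate $v'_j$ is uniform on $G(v_{j+1})$. The coordinate $v'_T$ is uniform on $V_T$. These draws are independent.
- **Rewards.** Let $m=u^4=|V_0|$. The reward is $r(v_0)$, for a bijection $r:V_0\to\{1/m,2/m,\dots,1\}$.

All actions have the same effect. We follow a constant policy and omit actions from the notation. We write $Pf(s)=\mathbb E[f(s')\mid s]$.

**Lemma 2 (Fast mixing).** *The uniform distribution is stationary. Under it, $\mathrm{Var}(Pf)\le\mathrm{Var}(f)/u^2$ for every $f$.*

*Proof.* For $j<T$ and $f$ on $V_j$, let $P_jf(v)$ be the average of $f$ over $G(v)$. The values of a uniformly random polynomial of degree less than $u_j$ are uniform and pairwise independent. Thus $P_j$ preserves means, and
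$$\mathrm{Var}(P_jf)=\frac1{|\mathbb F_j|^2}\sum_x\mathrm{Var}_y f(x,y)\le\frac{\mathrm{Var}(f)}{u_j^2}.$$
Let $P_T$ send a function on $V_T$ to its mean, viewed as a constant function on $V_0$.

Up to the order of coordinates, $P=P_0\otimes\dots\otimes P_T$, so $P$ preserves means. Split each factor space into the constants and the mean-zero functions. Each $P_j$ respects this splitting and has norm at most $1/u$ on the second part. Hence $P$ maps the resulting orthogonal blocks into mutually orthogonal blocks, with norm at most $1/u$ on every nonconstant block. ∎

### B.2 Passing Information Up the Coordinates

Fix an encoder and a latent model. For $g:\mathcal Z\times V_j\to[0,1]$, a law $\mu$ on $\mathcal Z$, and $v\in V_{j+1}$, define
$$
\mathrm{Val}_g(\mu,v)=\sup\mathbb E\,g(z',w),\qquad
(\mathcal Ug)(z,v)=\mathrm{Val}_g\big(\hat P(\cdot\mid z),v\big).
$$
The supremum is over all couplings of $z'\sim\mu$ with a uniform point $w$ of $G(v)$. Write $v_{j,t}$ for coordinate $j$ of the state at time $t$.

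**Lemma 3 (Transfer).** *With TV error,*
$$\mathbb E[g(z_{t+1},v_{j,t+1})\mid h_t]\le(\mathcal Ug)(z_t,v_{j+1,t})+e_t.$$
*In the setting of Sec. 4.3, suppose that $g$ is $\lambda$-Lipschitz in $z$. Then the same inequality holds with $\lambda e_t$ in place of $e_t$, and $\mathcal Ug$ is $\lambda L$-Lipschitz in $z$.*

*Proof.* Glue a coupling of $\mu$ and $w$ to a coupling of $\mu$ and $\tilde\mu$. This shows that replacing $\mu$ by $\tilde\mu$ changes $\mathrm{Val}_g$ by at most $\mathrm{TV}(\mu,\tilde\mu)$. In the Lipschitz case, it changes by at most $\lambda W_1(\mu,\tilde\mu)$, which gives the last claim.

Given $h_t$, the pair $(z_{t+1},v_{j,t+1})$ couples $P_\phi(\cdot\mid h_t)$ with the uniform law on $G(v_{j+1,t})$. So the left side is at most $\mathrm{Val}_g(P_\phi(\cdot\mid h_t),v_{j+1,t})$. Now replace $P_\phi(\cdot\mid h_t)$ by $\hat P(\cdot\mid z_t)$. ∎

**Lemma 4 (One prediction fits few polynomials).** *Suppose that $\sum_{w\in S}g(z,w)\le B$ for all $z$ and all $S\subset V_j$ with $|S|\le\ell$. Then, for all $z$ and all $S\subset V_{j+1}$ with $|S|\le\ell$,*
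$$\sum_{v\in S}(\mathcal Ug)(z,v)\le B+\ell^2/u_j.$$

*Proof.* For $v\in S$, let $G^\circ(v)$ be the set of points of $G(v)$ that lie on no other graph from $S$. These sets are disjoint, and each omits at most a fraction $\ell/u_j$ of its graph. Under any coupling,
$$g(z',w)\le\max_{\tilde w\in G^\circ(v)}g(z',\tilde w)+\mathbf 1\{w\notin G^\circ(v)\},$$
where an empty maximum is $0$. Therefore
$$(\mathcal Ug)(z,v)\le\mathbb E_{z'\sim\hat P(\cdot\mid z)}\max_{\tilde w\in G^\circ(v)}g(z',\tilde w)+\ell/u_j.$$
Sum over $v\in S$. For each $z'$, the maxima are attained at no more than $\ell$ distinct points, so their sum is at most $B$. ∎

### B.3 Results for Discrete Latent States

Let $|\mathcal Z|\le k$. Set
$$\ell_0=1,\qquad \ell_{j+1}=\sqrt{u_j},\qquad \varepsilon_j=\frac{\ell_j+1}{\ell_{j+1}},\qquad N_T=\frac{|V_T|}{\ell_T}.$$
Then $\varepsilon_0=2/\sqrt u$, and $\varepsilon_j\le1/u_{j-1}$ for $j\ge1$. Thus
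$$\varepsilon_j\le2/\sqrt u,\qquad \sum_j\varepsilon_j\le3/\sqrt u. \tag{1}$$

The chain has $n=\prod_{j\le T}u_j^4$ states. We have $\prod_{j<T}u_j\le u_{T-1}^2$, so $n/N_T\le u_{T-1}^9$. Also $u_{T-1}\le\log u_T\le\log n$. Hence
$$N_T\ge u_T^3,\qquad N_T\ge n/\log^9n. \tag{2}$$

We attach to each latent state $z$ a list $\Lambda_j(z)\subset V_j$ of candidates for $v_j$. The list $\Lambda_0(z)$ contains one point, whose reward is nearest to $\hat r(z)$. With $g_j(z,w)=\mathbf 1\{w\in\Lambda_j(z)\}$, put
$$\Lambda_{j+1}(z)=\{v:(\mathcal Ug_j)(z,v)>\varepsilon_j\}.$$
By induction, $|\Lambda_j(z)|\le\ell_j$. Indeed, any $\ell_{j+1}$ members of $\Lambda_{j+1}(z)$ would have total value greater than $\ell_j+1$. This contradicts Lemma 4 with $B=\ell_j$ and $\ell=\ell_{j+1}$.

Let $I_{j,t}=g_j(z_t,v_{j,t})$ indicate that the list contains the true coordinate. We use three facts:
$$I_{0,t}=0\ \Longrightarrow\ e^r_t\ge\frac1{2m}, \tag{3}$$
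$$I_{j+1,t}=0\ \Longrightarrow\ e_t\ge\mathbb E[I_{j,t+1}\mid h_t]-\varepsilon_j, \tag{4}$$
$$\mathbb E\,I_{T,t}\le k/N_T. \tag{5}$$
Fact (3) follows from the spacing of the rewards, and (4) follows from Lemma 3. For (5), $v_{T,t}$ is uniform, and the lists $\Lambda_T(z)$ together contain at most $k\ell_T$ points.

**Lemma 5 (The two lower bounds).** *Suppose that an encoder with at most $k$ latent states is $(\rho,\delta)$-self-predictive in $\mathcal M(u,T)$. Let $\beta=\max\{0,\,1-2u^4\rho-k/N_T\}$. Then*
$$T\delta\ge\beta-\frac3{\sqrt u}. \tag{6}$$
*If it is a state encoder, then*
$$\delta\ge\frac12\Big(1+\frac1T\Big)\beta^2-\frac4{\sqrt u}. \tag{7}$$

*Proof of (6).* By (4), for either value of $I_{j+1,t}$,
$$\mathbb E[I_{j,t+1}\mid h_t]\le I_{j+1,t}+e_t+\varepsilon_j.$$
Take expectations and chain $T$ of these inequalities. With (1), (3) and (5), this gives
$$1-2m\,\mathbb E\,e^r_{t+T}\le\mathbb E\,I_{0,t+T}\le\frac k{N_T}+\sum_{i=t}^{t+T-1}\mathbb E\,e_i+\frac3{\sqrt u}.$$
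Averaging over $t$ proves (6).

*Proof of (7).* For a state encoder, the law of $(s_t,z_t)$ does not depend on $t$, so we omit the time index. Put $f_j(s)=\mathbb E[I_j\mid s]$ and $p_j=\mathbb E f_j$. By (3) and (5),
$$p_0-p_T\ge1-2u^4\rho-k/N_T.$$

The conditional expectation in (4) is now $Pf_j(s)$. Since $\mathrm{Var}(f_j)\le1/4$, Lemma 2 and Chebyshev's inequality give
$$\Pr\big(Pf_j(s)<p_j-1/\sqrt u\big)\le\frac1{4u}.$$
Let $X=e+3/\sqrt u$. By (1) and (4),
$$\Pr(X\ge p_j)\ge1-p_{j+1}-\frac1{4u}\qquad(0\le j<T). \tag{8}$$

All $T$ inequalities in (8) concern the same random variable $X$. To combine them, let $q_j=\min_{i\le j}p_i$. If $q_{j+1}<x\le q_j$, then $x\le p_j$ and $q_{j+1}=p_{j+1}$. So (8) gives $\Pr(X\ge x)\ge1-q_{j+1}-1/(4u)$. Integrate over $x\in(q_T,q_0]$, and write $b_j=1-q_j$:
$$
\begin{aligned}
\mathbb E X+\frac1{4u}
&\ge\sum_{j<T}(b_{j+1}-b_j)\,b_{j+1}\\
&=\frac{b_T^2-b_0^2}2+\frac12\sum_{j<T}(b_{j+1}-b_j)^2\\
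&\ge\frac12\Big(1+\frac1T\Big)(b_T-b_0)^2.
\end{aligned}
$$
The last step uses $b_T\ge b_0\ge0$ and the Cauchy–Schwarz inequality. Finally, $b_T-b_0\ge\max\{0,p_0-p_T\}\ge\beta$ and $\mathbb EX\le\delta+3/\sqrt u$. This proves (7). ∎

**Proof of Theorem 1 (lower bound).** Let $k=K_{\rm hist}(\delta,\delta)$ and $T=\max\{1,\log^*k\}$. For any admissible $u$, we have $k\le\mathrm{tow}(T)\le u_T$. So (2) gives $k/N_T\le u^{-2}$. Apply (6) to $\mathcal M(u,T)$:
$$T\delta\ge1-2u^4\delta-u^{-2}-3/\sqrt u.$$
Let $\delta\to0$ and then $u\to\infty$. This gives $\liminf_{\delta\to0}\delta\log^*K_{\rm hist}(\delta,\delta)\ge1$. ∎

**Proof of Theorem 2 (lower bounds).** For part 1, fix $u$ with $4/\sqrt u\le\alpha/2$, and put $\rho=\alpha/(8u^4)$. For any $T$, inequality (7) with $\delta=\frac12-\alpha$ gives $\beta^2\le1-\alpha$. So $\beta\le1-\alpha/2$, and hence $k/N_T\ge\alpha/4$. Apply (2) and let $T$ grow.

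For part 2, let $k=K_{\rm state}(\alpha^{20},\frac12+\alpha)$ and $T=\max\{1,\log^*k\}$. Take $u$ to be the power of $4$ in $[\alpha^{-4},4\alpha^{-4})$. As before, $k/N_T\le u^{-2}$, so $\beta=1-O(\alpha^4)$. Then (7) gives $1/(2T)\le\alpha+O(\alpha^2)$. ∎

**Proof of Proposition 1.** Fix $u$ with $\delta<1-2/\sqrt u$, and put $\rho=1/(4m)$. By (3), $I_{0,t}=1$ almost surely at all times. If the same holds for $I_{j,t}$, then (1) and (4) show that it holds for $I_{j+1,t}$. So $I_{T,t}=1$ almost surely, and (5) gives $k\ge N_T$. Apply (2). ∎

### B.4 Results for Continuous Latent States

**Proof of Theorem 3 (lower bounds).** Fix $u=1024$, so that $m=2^{40}$. Suppose that
$$2m\delta\Big(1+\sum_{j<T}L^j\Big)\le\frac14, \tag{9}$$
and consider a $(\delta,\delta)$-self-predictive encoder of dimension $d$ in $\mathcal M(u,T)$. We replace the lists by the functions
$$g_0(z,w)=\max\{0,\,1-2m|\hat r(z)-r(w)|\},\qquad g_{j+1}=\mathcal Ug_j.$$

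By Lemma 3, $g_j$ is $2mL^j$-Lipschitz in $z$, and
$$1-2m\,\mathbb E\,e^r_{t+T}\le\mathbb E\,g_T(z_t,v_{T,t})+2m\sum_{j<T}L^j\,\mathbb E\,e_{t+T-1-j}.$$
Average over $t$ and use (9). For some $t$, we obtain
$$\mathbb E\,g_T(z_t,v_{T,t})\ge1/2. \tag{10}$$

For each $z$, at most one $w$ has $g_0(z,w)>0$. Apply Lemma 4 repeatedly with $\ell=16$, starting from $B=1$. The sum of $g_T(z,\cdot)$ over any $16$ points is at most $1+256\sum_j1/u_j\le3/2$. So, for each $z$, fewer than $16$ points $v$ have $g_T(z,v)\ge1/8$.

Let $\mathcal N$ be a maximal subset of $\mathcal Z$ with pairwise distances greater than $1/(16mL^T)$. Comparing volumes gives $|\mathcal N|\le(1+32mL^T)^d$. Outside a set of at most $16|\mathcal N|$ points $v$, we have $g_T(\cdot,v)<1/8$ on $\mathcal N$. For such $v$, the Lipschitz bound gives $g_T(\cdot,v)\le1/4$ on all of $\mathcal Z$. Since $v_{T,t}$ is uniform, (10) implies
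$$\frac12\le\frac14+\frac{16|\mathcal N|}{|V_T|}.$$
Therefore $(1+32mL^T)^d\ge|V_T|/64\ge\mathrm{tow}(T)$, and so
$$\log^*d\ge T-O_L(1). \tag{11}$$

The largest $T$ allowed by (9) is $\Theta(1/\delta)$ for $L=1$, and $\log_L(1/\delta)-O_L(1)$ for $L>1$. ∎

**Proof of Proposition 3.** Use $\mathcal M(1024,T)$. For part 2, the value $\delta=c/T$ with $c=1/(16m)$ satisfies (9) when $L=1$, so (11) applies.

For part 1, take
$$z=\big(r(s),Pr(s),\dots,P^Tr(s)\big)\in[0,1]^{T+1}.$$
The reward $T+1$ steps ahead depends only on fresh randomness, so $P^{T+1}r$ is a constant $\bar r$. Thus $r(s)=z_0$ and $\mathbb E[z'\mid s]=(z_1,\dots,z_T,\bar r)$. This predictor is affine and nonexpansive in $\ell_\infty$. Finally, $Q^*=\sum_{j\ge0}\gamma^jP^jr$ is an affine function of $z$. ∎

### B.5 Results for Deterministic Transitions

**Proof of Proposition 2 (lower bound).** Fix an integer $b\ge4$, and put $m=2^b$. For $\delta\le1/(4mb)$, let $N=\lfloor(1-3/b)/\delta\rfloor$.

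A state is a pair $(f,w)$. The word $w$ records the last $N$ actions and is initially arbitrary. The table $f$ assigns a value in $\{1/m,\dots,1\}$ to each of the $A^N$ words. It is drawn uniformly at the start and never changes. The reward is $f(w)$. Consider a $(\delta,\delta)$-self-predictive encoder with $k$ latent states, under the uniform policy.

Draw all actions in advance. Starting from $\hat z_t=z_t$, run the latent model on $w=(a_t,\dots,a_{t+N-1})$. While $\hat z_i=z_i$, couple $\hat z_{i+1}$ maximally with $z_{i+1}$, conditionally on the past. Estimate $f(w)$ by the grid value nearest to $\hat r(\hat z_{t+N},a_{t+N})$. This estimate fails with probability at most
$$\sum_{i=t}^{t+N-1}\mathbb E\,e_i+2m\,\mathbb E\,e^r_{t+N}.$$
The upper limit of the time averages of this bound is at most $(N+2m)\delta<1-2/b$. So, for some $t$, the estimate succeeds with probability at least $2/b$.

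The word $w$ is uniform and independent of $(f,z_t)$. Given $(f,z_t,w)$, the law of the estimate depends only on $(z_t,w)$. Let $p_w$ be its success probability given $w$. Fano's inequality gives $I(f(w);z_t)\ge bp_w-1$ for each fixed $w$. The entries of $f$ are independent, so
$$\log k\ge I(f;z_t)\ge\sum_w(bp_w-1)\ge A^N.$$
Let $\delta\to0$ and then $b\to\infty$. ∎

## C Relation to Prior Works

**Approximate abstraction: from prediction error to value error.** Dean et al. (1997), Abel et al. (2016), Gelada et al. (2019) and Subramanian et al. (2022) relate the accuracy of an abstraction to the accuracy of its values. Ni et al. (2024) also bound the implied reward error. Our results describe when the hypotheses of such bounds can be met. Even-Dar and Mansour (2003) study the computational problem of finding a smallest approximately equivalent MDP. We know of no earlier determination of the worst-case size under the ideal ZP objective, or of a separation between state and history encoders for it.

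**Finite memory: bounds for control and generation.** Kara and Yüksel (2022) obtain near-optimal finite-window policies under filter stability. Kutay et al. (2026) give lower bounds on the value loss of finite-state controllers. Feng and Meng (2026) compare the recursive memory needed for prediction with that needed for generation. These works concern what an agent must remember. Our lower bounds hold in MDPs and allow the encoder to read the entire history, so they have a different cause. Conversely, our POMDP encoder need not be recursively updatable, and it gives no upper bound on controller memory.

**Regularity lemmas: the closest precedent for the form of Theorem 1.** Szemerédi (1978) partitions any graph into a bounded number of parts with approximately regular interactions. Gowers (1997) proved that tower-type bounds are necessary, and Moshkovitz and Shapira (2016) simplified the construction. Fox and Lovász (2017) determined the order of the tower height for one version of the lemma. We borrow from this line the idea of nested scales, each of which forces an exponentially finer one. Those theorems do not imply ours. Graph regularity controls edge densities between large sets, whereas ZP controls the transition law of an individual state, and our encoders may depend on history.

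**Sources of the techniques.** The summaries of Lemma 1 are rounded finite-depth bisimulation types, and they resemble the belief hierarchies of Mertens and Zamir (1985). The periodic restart is the idea behind Rokhlin towers in ergodic theory. The random depth adapts the folklore argument that a random vertex order keeps half the arcs of a directed graph. The pseudometric in Appendix A.2 is a variant of the bisimulation metric of Ferns et al. (2004).

In the lower bounds, the polynomial graphs are the designs of Nisan and Wigderson (1994), and Lemma 4 is a list-decoding estimate in the style of the Johnson bound. Lemma 2 uses the tensorization of maximal correlation (Witsenhausen, 1975). The last step of Appendix B.5 is the classical random access code argument (Ambainis et al., 2002).
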